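# An Exponential Fenchel Dual Method with ℓ₁-Type Iteration Complexity for Nonsmooth Optimization over Time-varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider nonsmooth convex optimization over a time-varying undirected network of $n$ nodes with distinct local constraints. Quadratic regularization gives complexity bounds governed by $\sqrt n\|\mathbf w^\star\|$, where $\mathbf w^\star$ is a Fenchel dual solution. We develop an exponential Fenchel dual method (EFDM) that replaces this quantity by one that is at most $\min\{(1+\ln n)\sum_i\|w_i^\star\|,\ 2\sqrt n\|\mathbf w^\star\|\}$. Suppose that the constraint sets lie in a ball of radius $R$, that $\mathbf w^\star$ exists, and that the nodes know a bound $\Lambda$ on the new quantity and a bound $\tau$ on the uniform mixing time. Then EFDM reaches primal and dual accuracy $\epsilon$ in $O(\tau R\Lambda/\epsilon)$ rounds, sending one vector per round. In the worst case over networks and dimensions, this is optimal among span methods. On a family of problems with affine constraints, we also prove that no linear method with coefficients fixed in advance can avoid the factor $\sqrt n$.**

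***Index Terms*—distributed optimization, exponential regularization, Fenchel duality, lower bounds.**

## I. Introduction

Many networked decision problems ask for a point that minimizes a sum of private costs and satisfies every node's private constraint. Often only a few constraints are binding, and nobody knows in advance which ones. When the links change over time, the main cost of solving such a problem is the number of communication rounds.

The projected subgradient method [2] handles distinct constraints on time-varying networks and converges asymptotically. DPDA-D [3] has an $O(1/k)$ rate, but the number of rounds in its $k$th iteration grows with $k$. Wu, Sou, and Lu [1] proposed the regularized Fenchel dual gradient method (RFDGM). Up to a network constant, their Theorem 2 gives the complexity $O(nR^2\|\mathbf w^\star\|^2\epsilon^{-2}\ln\frac1\epsilon)$. Here $R$ bounds the constraint sets and $\mathbf w^\star$ solves the Fenchel dual problem.

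The dependence on $\epsilon$ can be improved by acceleration. The order $1/\epsilon$ is optimal on fixed networks [4], [5]. On time-varying networks, ADOM [6] can be applied to the regularized problem of [1], which gives the order $\sqrt nR\|\mathbf w^\star\|\epsilon^{-1}\ln\frac1\epsilon$. Kovalev et al. [7] obtain the optimal order $nRM/\epsilon$ for unconstrained problems with $M$-Lipschitz local objectives. Recent work treats affine local constraints [8] and lower bounds for nonuniform smooth objectives [9].

The bounds from [1], [6], [7] all charge for $n$ nodes even when only two of them carry a nonzero multiplier. In this paper we reduce that charge from $\sqrt n$ to $\ln n$ by a non-quadratic regularization, a direction left open in [1]. The resulting *Exponential Fenchel Dual Method* (EFDM) has the following properties.

1) For compact constraint sets, it needs $O(\tau R\Lambda/\epsilon)$ rounds, given a mixing time $\tau$ and a bound $\Lambda\ge L(\mathbf w^\star)$, with $L$ defined in (1). The quantity $L(\mathbf w^\star)$ never exceeds $2\sqrt n\|\mathbf w^\star\|$, and can be smaller by a factor of order $\sqrt n/\ln n$. The local subproblem and the message size are those of RFDGM.
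2) This bound is worst-case optimal among span methods in high dimension. Moreover, linear methods with data-independent coefficients need the factor $\sqrt n$ on problems with affine constraints, even in dimension two.
3) If the nodes know a ball contained in all the constraint sets, each node obtains an exactly feasible, nearly optimal point. In this setting the Euclidean bounds lose a factor $\sqrt n$ where ours loses $\ln n$.
4) A restarted version needs $O(1/\sqrt\epsilon)$ rounds as soon as one local objective is strongly convex. Another version gives a one-sided guarantee without any dual solution.

Several ingredients are known. Exponential multiplier updates are classical [10], as is the logarithmic price of entropic geometry in centralized saddle-point methods [11]. Our energy estimate follows the pattern of primal-dual splitting [12], and our communication step is a higher-order dynamic consensus [13]. Bisection for one-sided accuracy appears in [14]. The lower bounds use a chain construction [15] and the polynomial method [16]. Our contribution is to make the exponential geometry work with purely local normalization and fixed-accuracy averaging, and to prove that some such adaptivity is necessary.

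Section II formulates the problem, Section III develops EFDM, and Section IV analyzes it. Section V discusses the parameters and Section VI concludes. Longer proofs are in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(c,r)$ for a closed ball, and $e_l$ for the $l$th unit vector. For $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, let
$$\|\mathbf x\|_1=\sum_i\|x_i\|,\qquad \|\mathbf x\|_\infty=\max_i\|x_i\|,\qquad \bar x=\frac1n\sum_ix_i.$$
Matrices in $\mathbb R^{n\times n}$ act on $\mathbf x$ blockwise, and $J$ is the matrix with all entries $1/n$. The consensus subspace is $S=\{\mathbf x:x_1=\dots=x_n\}$, and $P_{S^\perp}=I-J$.

### Preliminaries

For $\mathbf w\ne0$, put $\pi_i=\|w_i\|/\|\mathbf w\|_1$ and define the *load*
$$L(\mathbf w)=\|\mathbf w\|_1\Big(1+\sum_i\pi_i\ln(n\pi_i)\Big),\tag{1}$$
with $0\ln0=0$ and $L(0)=0$. It satisfies
$$\|\mathbf w\|_1\le L(\mathbf w)\le\min\{(1+\ln n)\|\mathbf w\|_1,\ 2\sqrt n\|\mathbf w\|,\ n\|\mathbf w\|_\infty\}.\tag{2}$$
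Indeed, the sum in (1) is a relative entropy, so it lies in $[0,\ln n]$. By Jensen's inequality it is at most $2\ln(\sqrt n\|\mathbf w\|/\|\mathbf w\|_1)$. It is also at most $\ln(n\|\mathbf w\|_\infty/\|\mathbf w\|_1)$. The last two bounds in (2) now follow from $\ln t\le t-1$.

## II. Problem Formulation

There are $n\ge2$ nodes. In round $k\ge0$ they communicate over an undirected graph $\mathcal G^k=(\mathcal V,\mathcal E^k)$, $\mathcal V=\{1,\dots,n\}$. One round corresponds to one iteration of RFDGM. The graph $\mathcal G^k$ carries a symmetric stochastic matrix $A^k$ whose off-diagonal entries vanish outside $\mathcal E^k$.

**Assumption 1.** *The nodes know $n$ and an integer $\tau$ such that every product $M=A^{k+\tau-1}\cdots A^k$ satisfies $|[M]_{ij}-\frac1n|\le\frac1{64n}$ for all $i,j$.*

Section V-B shows that such a $\tau$ exists under the $B$-connectivity condition of [1], and explains what to do when it is unknown. Since $M$ has positive entries, a flooded message reaches every node within $\tau$ rounds.

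The problem is
$$\text{minimize }\ F(\mathbf x):=\sum_if_i(x_i)\quad\text{subject to }\ \mathbf x\in X\cap S,\tag{3}$$
where $X=X_1\times\dots\times X_n$ and only node $i$ knows $f_i$ and $X_i$.

**Assumption 2.** *Each $X_i\subseteq\mathcal B(0,R)$ is closed and convex, each $f_i$ is convex and continuous on $X_i$, and $\bigcap_iX_i\ne\emptyset$. The nodes know $R>0$.*

Let $\mathbf x^\star=(x^\star,\dots,x^\star)$ be a solution and $F^\star$ the optimal value. The Fenchel dual problem minimizes
$$D(\mathbf w)=\sup_{\mathbf x\in X}\ \langle\mathbf w,\mathbf x\rangle-F(\mathbf x)$$
over $S^\perp$, where $D\ge-F^\star$. We call $\mathbf w^\star\in S^\perp$ a *multiplier* if $D(\mathbf w^\star)=-F^\star$. In that case
$$F(\mathbf x)-F^\star\ge\langle\mathbf w^\star,\mathbf x\rangle,\qquad\forall\,\mathbf x\in X.\tag{4}$$

**Assumption 3.** *There is a multiplier $\mathbf w^\star$, and the nodes know a number $\Lambda>0$ with $\Lambda\ge L(\mathbf w^\star)$.*

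The parameter rule of [1] uses a bound $D^W\ge\|\mathbf w^\star\|$. By (2), any such bound gives the admissible value $\Lambda=2\sqrt nD^W$.

**Remark 1.** If the $X_i$ are unbounded but $\|x^\star\|\le R$, we replace $X_i$ by $X_i\cap\mathcal B(0,R)$. This preserves $x^\star$ and every multiplier. The local subproblems and the function $D$ then refer to the truncated sets.

## III. Algorithm Development

### A. Exponential Regularization

The local operation of RFDGM is
$$(v,\gamma)\ \mapsto\ \arg\max_{x\in X_i}\ \langle v,x\rangle-f_i(x)-\tfrac\gamma2\|x\|^2.\tag{5}$$
With fixed parameters $\gamma_i$, Euclidean primal-dual estimates contain the two terms $R^2\sum_i\gamma_i$ and $\sum_i\|w_i^\star\|^2/\gamma_i$. Equal parameters balance them at $\sqrt nR\|\mathbf w^\star\|$. The choice $\gamma_i\propto\|w_i^\star\|$ would balance them at $R\|\mathbf w^\star\|_1$, but it requires the multiplier itself.

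We let each node learn its parameter from its accumulated residual $s_i$. For a scale $\lambda>0$, set
$$\rho=16R,\qquad\eta=\frac{2R^2}{\lambda},\qquad\psi(s)=\frac\lambda n\cosh\frac{\|s\|}\rho.$$
The function $\psi$ is smooth and convex, and
$$\|\nabla\psi(s)\|\le\frac{\psi(s)}\rho,\qquad\nabla^2\psi(s)\preceq\frac{\psi(s)}{\rho^2}I,\qquad\psi(s+r)\le e^{\|r\|/\rho}\psi(s).\tag{6}$$
Node $i$ uses $\nabla\psi(s_i)$ to predict its multiplier and $2\psi(s_i)/\rho^2$ as its regularization parameter.

### B. Exponential Fenchel Dual Method

Each *step* $t$ takes $\tau$ rounds. Let $M^t$ be the product of the matrices of these rounds.

**Algorithm 1** EFDM with parameters $\lambda$ and $K$

Set $s_i^0=0$, and let all variables with a negative index be zero. For $t=0,\dots,K-1$:

1. Each node sets $v_i^t=\nabla\psi(s_i^t)$, $\ \gamma_i^t=2\psi(s_i^t)/\rho^2$, and $b_i^t=v_i^t-v_i^{t-1}+g_i^{t-1}-g_i^{t-2}$.
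2. The nodes compute $\mathbf y^t=M^t(3\mathbf y^{t-1}-3\mathbf y^{t-2}+\mathbf y^{t-3}-n\eta\,\mathbf b^t)$ and set $\mathbf z^t=\mathbf y^t-\mathbf y^{t-1}$.
3. Each node computes $x_i^t=\arg\max_{x\in X_i}\ \langle v_i^t,x\rangle-f_i(x)-\frac{\gamma_i^t}2\|x-z_i^t\|^2$.
4. Each node sets $r_i^t=z_i^t-x_i^t$, $\ g_i^t=\gamma_i^tr_i^t$, $\ w_i^t=v_i^t+g_i^t$, and $s_i^{t+1}=s_i^t+r_i^t$.

The primal output is $\hat{\mathbf x}=\frac1K\sum_{t<K}\mathbf x^t$. The dual output is $\hat{\mathbf w}=(I-M)\frac1K\sum_{t<K}\mathbf w^t$, where $M$ is the product over $\tau K$ further rounds.

Line 3 is a single call of (5). Only line 2 and the dual output use communication, with one $d$-vector per node and round. Line 2 tracks the running sum of the centers $\mathbf z^t$, so that averaging errors cancel under summation by parts. For this reason the number of rounds per step does not depend on $\epsilon$.

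The optimality condition in line 3 says that $x_i^t$ maximizes $\langle w_i^t,x\rangle-f_i(x)$ over $X_i$. Hence
$$D(\mathbf w^t)=\langle\mathbf w^t,\mathbf x^t\rangle-F(\mathbf x^t),\qquad F(\mathbf x^t)-F^\star\le\langle\mathbf w^t,\mathbf x^t-\mathbf x^\star\rangle.\tag{7}$$

## IV. Convergence Analysis

We measure disagreement by the sets
$$\mathcal C_\delta=\Big\{\mathbf x:\ \frac1n\sum_ie^{\|x_i-z\|/\delta}\le e\ \text{ for some }z\in\mathbb R^d\Big\},\qquad\delta>0.$$
They are convex, increase with $\delta$, and are invariant under adding elements of $S$. Moreover, $\mathcal C_\delta=\delta\,\mathcal C_1$.

### A. Energy Estimate for EFDM

Define
$$\Psi^t=\sum_i\psi(s_i^t),\qquad\zeta^t=-\eta\sum_{j<t}\sum_iw_i^j,$$
$$\mathbf p^t=\sum_{j<t}\mathbf x^j,\qquad\Delta^t=\sum_{j<t}\big(F(\mathbf x^j)-F^\star\big).$$
Note that $\Psi^t\ge\lambda$. Call step $t$ *regular* if $\Psi^t\le32\lambda$ and $\|\mathbf z^t\|_\infty\le8R$. Step $0$ is regular because $\Psi^0=\lambda$ and $\mathbf z^0=0$.

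**Theorem 1.** *Suppose Assumptions 1 and 2 hold and steps $0,\dots,T-1$ are regular, where $T\ge1$. Then:*

*(a) $\mathbf p^T\in\mathcal C_{80R}$.*

*(b) For every $u\in\mathbb R^d$,*
$$\sum_{t<T}\sum_i\langle w_i^t,x_i^t-u\rangle\le\lambda-\frac{\Psi^T}2+\frac{\|u\|^2-\|\zeta^T-u\|^2}{2\eta}.\tag{8}$$

*(c) $\Delta^T\le\lambda$. If $\Psi^T\ge7\lambda$ or $\|\mathbf z^T\|_\infty>8R$, then $\Delta^T\le-2\lambda$.*

*Proof.* See Appendix A. □

Thus regularity can fail only after the iterates have gone far below the optimal value while nearly agreeing. We show next that a multiplier of small load rules this out.

### B. Regularization Error Analysis

**Lemma 1.** *If $\mathbf x\in\mathcal C_\delta$ and $\mathbf w\in S^\perp$, then*
$$\max_{i,j}\|x_i-x_j\|\le2(1+\ln n)\delta,\qquad\|P_{S^\perp}\mathbf x\|\le\sqrt{2n}\,\delta,\qquad|\langle\mathbf w,\mathbf x\rangle|\le\delta L(\mathbf w).$$

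*Proof.* Take $z$ from the definition of $\mathcal C_\delta$ and put $t_i=\|x_i-z\|/\delta$. The first bound follows from $e^{t_i}\le ne$. Since $t^2\le4e^{t-2}$ for $t\ge0$, we have $\sum_it_i^2\le2n$, which gives the second.

For the third, let $\mathbf w\neq0$. Since $\sum_iw_i=0$, we have $|\langle\mathbf w,\mathbf x\rangle|\le\delta\|\mathbf w\|_1\sum_i\pi_it_i$. By Jensen's inequality,
$$\sum_{i:\pi_i>0}\pi_i\big(t_i-\ln(n\pi_i)\big)\le\ln\Big(\frac1n\sum_ie^{t_i}\Big)\le1.\qquad□$$

### C. Iteration Complexity: General Convex Objective Functions

The following is our main result.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Given $\epsilon>0$, run EFDM with*
$$K=\Big\lceil\frac{80R\Lambda}{\epsilon}\Big\rceil,\qquad\lambda=K\epsilon.$$
*After $\tau K$ rounds, $\hat{\mathbf x}\in X\cap\mathcal C_{\epsilon/\Lambda}$ and*
$$|F(\hat{\mathbf x})-F^\star|\le\epsilon,\qquad\max_{i,j}\|\hat x_i-\hat x_j\|\le\frac{2(1+\ln n)\epsilon}\Lambda,\qquad\|P_{S^\perp}\hat{\mathbf x}\|\le\frac{\sqrt{2n}\,\epsilon}\Lambda.$$
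*After $2\tau K$ rounds, $\hat{\mathbf w}\in S^\perp$ and $D(\hat{\mathbf w})-D(\mathbf w^\star)\le2\epsilon$.*

*Proof.* See Appendix B. □

With $\Lambda=2\sqrt nD^W$, Theorem 2 gives the primal, dual, and feasibility accuracies of [1, Theorem 2], up to constants, in $O(\tau\sqrt nRD^W/\epsilon)$ rounds.

If instead a bound $W\ge\|\mathbf w^\star\|_1$ is known, we may take $\Lambda=(1+\ln n)W$. The complexity is then
$$O\Big(\frac{\tau RW\ln n}{\epsilon}\Big).\tag{9}$$
The saving in (9) concerns the two optimality errors and the largest pairwise disagreement. We claim no such saving for a prescribed value of $\|P_{S^\perp}\hat{\mathbf x}\|$.

### D. Iteration Complexity: Strongly Convex Objective Functions

Suppose $f_i-\frac{\theta_i}2\|\cdot\|^2$ is convex on $X_i$, where $\theta_i\ge0$. Let $\Theta=\sum_i\theta_i$.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\Theta>0$ is known, and $0<\epsilon\le\Theta R^2/64$. Restarting EFDM with the $X_i$ truncated to shrinking balls yields $\hat{\mathbf x}\in X\cap\mathcal C_{\epsilon/\Lambda}$ with $|F(\hat{\mathbf x})-F^\star|\le\epsilon$ in*
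$$O\Big(\frac{\tau\Lambda}{\sqrt{\Theta\epsilon}}+\tau\ln n\,\ln\frac{\Theta R^2}\epsilon\Big)$$
*rounds.*

*Proof.* See Appendix C. □

For comparison, [1, Theorem 3] has complexity $O(\frac1\epsilon\ln\frac1\epsilon)$ and requires every $\theta_i$ to be positive. Unlike Theorem 3 above, it also bounds the dual error and needs no radius $R$.

### E. Lower Bounds

In a *span method*, every node starts with the zero vector. Between rounds it may, finitely many times, form linear combinations of the vectors it holds and apply (5) to them with any $\gamma>0$. In a round it may send all its vectors to its neighbors. Its output is one of its vectors. EFDM is a span method.

A span method is *linear* if all its coefficients and parameters $\gamma$ are fixed in advance. They may depend on the node, the time, the network, and the constants of the problem class, but not on the $f_i$ and $X_i$. RFDGM with preset parameters is linear, as is any acceleration of it with preset momentum.

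We use the network that is complete in every $B$th round, with $A^k=J$, and has no links otherwise. It satisfies Assumption 1 with $\tau=B$.

**Theorem 4.** *On this network the following hold for every $n\ge2$.*

*(a) For all $R,\Lambda>0$ and every integer $m\ge0$, there is a problem of dimension $m+2$ satisfying Assumptions 2 and 3 on which the output $\mathbf x$ of any span method, after fewer than $(m+1)B$ rounds, satisfies*
$$|F(\mathbf x)-F^\star|\ge\frac{R\Lambda}{4(m+2)}.$$

*(b) Let $0<\epsilon\le RW/20$. Consider the problems of dimension two with linear $f_i$, affine $X_i$, $\|x^\star\|\le R$, and a multiplier with $\|\mathbf w^\star\|_1\le W$. A linear method that guarantees $|F(\mathbf x)-F^\star|\le\epsilon$ on all of them needs at least*
$$B\Big(\frac{(\sqrt{n-1}-18)\,RW}{960\,\epsilon}-1\Big)$$
*rounds.*

*Proof.* See Appendices D and E. □

Part (a) shows that the order $\tau R\Lambda/\epsilon$ in Theorem 2 is optimal for $\epsilon\le R\Lambda/20$. By (2), it also shows that (9) is optimal up to the factor $\ln n$.

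The sets in part (b) are unbounded. EFDM solves these problems within (9) after the truncation in Remark 1, which is itself a nonlinear operation. Hence the gap of order $\sqrt n/\ln n$ between EFDM and linear methods cannot be closed by a sharper analysis of the latter.

### F. Comparison with Related Algorithms

Let $\chi$ be a number of rounds over which every product of the $A^k$ halves the norm on $S^\perp$. Table I lists the bounds for objective accuracy $\epsilon$ in the normalization of (3).

| Method | Local constraints | Rounds |
|---|---|---|
| RFDGM [1] | distinct | $O(nR^2\Vert\mathbf w^\star\Vert^2\epsilon^{-2}\ln\frac1\epsilon)$ times a network constant |
| ADOM [6] on the regularized problem | distinct | $O(\chi\sqrt nR\Vert\mathbf w^\star\Vert\epsilon^{-1}\ln\frac1\epsilon)$ |
| Kovalev et al. [7], $M$-Lipschitz $f_i$ | none | $O(\chi\,nRM/\epsilon)$ |
| EFDM | distinct | $O(\tau R\,L(\mathbf w^\star)/\epsilon)$ |

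TABLE I. Complexity bounds, each with its parameters tuned.

For unconstrained problems with $M_i$-Lipschitz $f_i$, we have $\|w_i^\star\|\le M_i$. By (2),
$$L(\mathbf w^\star)\le\min\Big\{n\max_iM_i,\ (1+\ln n)\sum_iM_i\Big\}.$$
Thus EFDM matches [7] up to the ratio $\tau/\chi$, and improves on it when the $M_i$ are sufficiently uneven. This ratio can always be taken to be $O(\ln n)$; see Section V-B. On the other hand, [7] uses only subgradients, whereas EFDM, like RFDGM, solves (5). Also, the guarantees of EFDM concern averaged iterates.

## V. Parameter Selection

### A. Regularization Parameters

*1) Nonempty interior of the global constraint set:* Suppose the nodes know $x'$, $r>0$, and $G>0$ such that
$$\mathcal B(x',r)\subseteq\bigcap_iX_i,\qquad G\ge\sum_i\max_{\mathcal B(x',r)}f_i-F^\star.$$
In this setting [1] uses the bound $\|\mathbf w^\star\|\le G/r$. The same bound holds for $\|\mathbf w^\star\|_1$, which leads to the following result.

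**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $0<\epsilon\le G/2$. Run EFDM as in Theorem 2 with $\Lambda=(1+\ln n)G/r$. Put $\beta=2\epsilon/G$ and $\tilde x_i=(1-\beta)\hat x_i+\beta x'$. After $\tau\lceil80(1+\ln n)RG/(r\epsilon)\rceil$ rounds, every node $i$ has*
$$\tilde x_i\in\bigcap_jX_j,\qquad\sum_jf_j(\tilde x_i)\le F^\star+3\epsilon.$$

*Proof.* The domains $X_i$ have a common interior point, so the subdifferential sum rule [20, Theorem 23.8] provides a multiplier. Apply (4) with $x_i=x'+rw_i^\star/\|w_i^\star\|$, taking $x_i=x'$ if $w_i^\star=0$. This gives $r\|\mathbf w^\star\|_1\le G$, so Assumption 3 holds by (2).

Theorem 2 gives $\|\hat x_i-\hat x_j\|\le\beta r$. Hence, for every $j$, we can write $\tilde x_i=(1-\beta)\hat x_j+\beta x''$ with
$$x''=x'+\tfrac{1-\beta}\beta(\hat x_i-\hat x_j)\in\mathcal B(x',r).$$
By convexity, $\tilde x_i\in X_j$ and $\sum_jf_j(\tilde x_i)\le(1-\beta)(F^\star+\epsilon)+\beta(F^\star+G)\le F^\star+3\epsilon$. □

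*2) No bound on the multiplier:* A multiplier need not exist, even under the condition $\operatorname{rel\,int}\bigcap_iX_i\ne\emptyset$ that [1] takes to be sufficient. For example, let $X_1,X_2$ be the unit discs centered at $\pm e_2$, with $f_1(x)=\langle e_1,x\rangle$ and $f_2=0$. The only feasible point is $0$. A multiplier would make both $w_1^\star$ and $w_1^\star-e_1$ multiples of $e_2$, which is impossible.

A search over $\lambda$ still gives a one-sided guarantee.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon,\delta>0$. Put $\omega=F^\star-\inf_{X\cap\mathcal C_\delta}F$, which is finite and need not be known. With one additional scalar per message, the nodes can find $\hat{\mathbf x}\in X\cap\mathcal C_\delta$ with $F(\hat{\mathbf x})\le F^\star+\epsilon$ in at most*
$$2\tau\Big\lceil\frac{160R}\delta\Big\rceil\Big(3+2\log_2\log_2\big(2+\tfrac\omega\epsilon\big)\Big)$$
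*rounds. If a multiplier exists, then $F^\star-F(\hat{\mathbf x})\le\omega\le\delta L(\mathbf w^\star)$.*

*Proof.* See Appendix F. □

### B. Weight Matrices and Mixing Time

The entries of a matrix are bounded by its spectral norm. Hence $\tau=\chi\lceil\log_2(64n)\rceil$ is always admissible. The worst-case bound under $B$-connectivity has no logarithm.

**Proposition 1.** *Suppose $(\mathcal V,\bigcup_{t=kB}^{(k+1)B-1}\mathcal E^t)$ is connected for every $k\ge0$. Suppose also that $[A^k]_{ii}\ge\frac12$ for all $i$, and that $[A^k]_{ij}\ge\underline h>0$ on every link. Then $\tau=B(2\lceil64n^2/\underline h\rceil+1)$ is admissible.*

*Proof.* See Appendix G. □

Any integer above an admissible $\tau$ is admissible. If $\tau$ is unknown, the nodes can run Algorithm 1 with the guesses $1,2,4,\dots$ in turn and retain the latest completed output. The conclusions of Theorem 2 then hold at all times after round $8\tau K$.

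## VI. Conclusion

We have shown that exponential regularization lets each node learn the weight of its own constraint. For compact constraint sets and a known multiplier bound, this replaces $\sqrt n\|\mathbf w^\star\|$ by at most $(1+\ln n)\|\mathbf w^\star\|_1$, at the optimal order in $\epsilon$. Linear methods with preset coefficients cannot achieve this on problems with affine constraints. Whether the remaining factor $\ln n$ is necessary is open. Our results are theoretical, and we have not tested the method numerically.

## Appendix

### A. Proof of Theorem 1

*Local estimates.* Let $t<T$. Regularity gives
$$\|r_i^t\|\le9R<\rho\ln2,\qquad\sum_i\gamma_i^t\le\frac{64\lambda}{\rho^2}=\frac1{2\eta}.\tag{10}$$
By (6), on the segment from $s_i^t$ to $s_i^{t+1}$ we have $\psi\le2\psi(s_i^t)$, and so $\nabla^2\psi\preceq\gamma_i^tI$. Therefore
$$\Psi^{t+1}\le2\Psi^t,\qquad\|v_i^{t+1}-v_i^t\|\le\|g_i^t\|,\tag{11}$$
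$$\langle w_i^t,r_i^t\rangle=\langle v_i^t,r_i^t\rangle+\gamma_i^t\|r_i^t\|^2\ge\psi(s_i^{t+1})-\psi(s_i^t)+\tfrac{\gamma_i^t}2\|r_i^t\|^2.$$

Put $a_t=\eta\|\mathbf g^t\|_1$ and $\|a\|^2=\sum_{t<T}a_t^2$. By (10), $a_t\le9R/2$. By (10) and the Cauchy–Schwarz inequality, $\frac12\sum_i\gamma_i^t\|r_i^t\|^2\ge a_t^2/\eta$. Summing over $i$ and $t$ gives
$$-\sum_{t<T}\langle\mathbf w^t,\mathbf r^t\rangle\le\lambda-\Psi^T-\frac{\|a\|^2}\eta.\tag{12}$$

*The mean center.* For all $t$,
$$\bar z^t=\zeta^t-\eta\sum_iv_i^t.\tag{13}$$
Indeed, both sides vanish for $t<0$. Since $M^t$ preserves means, the second backward difference of the left side is $-\eta\sum_ib_i^t$. The first difference of the right side is $-\eta\sum_i(v_i^t+g_i^{t-1})$, so its second difference is also $-\eta\sum_ib_i^t$.

Write $U=\sum_iw_i^t$ and $V=\sum_iv_i^t$. Using (13) and $\zeta^{t+1}=\zeta^t-\eta U$, we get
$$\langle U,\bar z^t-u\rangle=\frac{\|\zeta^t-u\|^2-\|\zeta^{t+1}-u\|^2}{2\eta}+\frac\eta2\|U-V\|^2-\frac\eta2\|V\|^2.$$
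Since $\eta\|U-V\|\le a_t$, it follows that
$$\sum_{t<T}\sum_i\langle w_i^t,\bar z^t-u\rangle\le\frac{\|u\|^2-\|\zeta^T-u\|^2}{2\eta}+\frac{\|a\|^2}{2\eta}.\tag{14}$$

*The disagreement.* Let $\boldsymbol\xi^t=(I-J)\mathbf y^t$ and $c_t=\|\boldsymbol\xi^t\|_\infty$. Line 2 gives
$$\boldsymbol\xi^t=(M^t-J)(3\boldsymbol\xi^{t-1}-3\boldsymbol\xi^{t-2}+\boldsymbol\xi^{t-3}-n\eta\,\mathbf b^t).$$
By Assumption 1, $\|(M^t-J)\mathbf x\|_\infty\le\|\mathbf x\|_1/(64n)\le\|\mathbf x\|_\infty/64$. Together with (11), this yields
$$64c_t\le3c_{t-1}+3c_{t-2}+c_{t-3}+2a_{t-1}+a_{t-2},\qquad t\le T.$$
Taking the maximum and the Euclidean norm over $t\le T$, we obtain
$$\max_{t\le T}c_t\le\frac3{57}\cdot\frac{9R}2\le\frac R4,\qquad\Big(\sum_{t\le T}c_t^2\Big)^{1/2}\le\frac{\|a\|}{19}.\tag{15}$$

Now use $\mathbf w^t=\mathbf g^t+\mathbf v^t$ and sum the second part by parts:
$$\sum_{t<T}\langle\mathbf w^t,\boldsymbol\xi^t-\boldsymbol\xi^{t-1}\rangle=\sum_{t<T}\langle\mathbf g^t,\boldsymbol\xi^t-\boldsymbol\xi^{t-1}\rangle-\sum_{t<T}\langle\mathbf v^{t+1}-\mathbf v^t,\boldsymbol\xi^t\rangle+\langle\mathbf v^T,\boldsymbol\xi^{T-1}\rangle.$$
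By (6), $\|\mathbf v^T\|_1\le\Psi^T/\rho$. Hence (11) and (15) give
$$\sum_{t<T}\langle\mathbf w^t,\boldsymbol\xi^t-\boldsymbol\xi^{t-1}\rangle\le\frac{3\|a\|^2}{19\eta}+\frac{\Psi^T}{64}.\tag{16}$$

*Part (b).* We have $x_i^t-u=-r_i^t+(\bar z^t-u)+(\xi_i^t-\xi_i^{t-1})$. Add (12), (14), and (16). The coefficient of $\|a\|^2/\eta$ is $-1+\frac12+\frac3{19}<0$, so (8) follows.

*Part (a).* Summing line 4 gives $\mathbf p^T=\mathbf y^{T-1}-\mathbf s^T$. By (15), $\|p_i^T-\bar y^{T-1}\|\le R/4+\|s_i^T\|$. By (11), $\Psi^T\le64\lambda$. Therefore
$$\frac1n\sum_ie^{\|p_i^T-\bar y^{T-1}\|/\rho}\le2e^{1/64}\,\frac{\Psi^T}\lambda\le128e^{1/64}<e^5.$$
Jensen's inequality for $t\mapsto t^{1/5}$ gives $\mathbf p^T\in\mathcal C_{5\rho}=\mathcal C_{80R}$.

*Part (c).* By (7) and (8) with $u=x^\star$,
$$\Delta^T\le\frac{5\lambda}4-\frac{\Psi^T}2-\frac{\lambda\|\zeta^T-x^\star\|^2}{4R^2}.\tag{17}$$
Since $\Psi^T\ge\lambda$, we get $\Delta^T\le\lambda$. If $\Psi^T\ge7\lambda$, we get $\Delta^T\le-2\lambda$.

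It remains to treat the case $\Psi^T<7\lambda$ and $\|z_i^T\|>8R$ for some $i$. Then $\eta\|\mathbf v^T\|_1\le7R/8$, and $\|z_i^T-\bar z^T\|\le R/2$ by (15). From (13),
$$\|\zeta^T-x^\star\|\ge8R-\tfrac R2-\tfrac{7R}8-R\ge5R.$$
So (17) again gives $\Delta^T\le-2\lambda$. □

### B. Proof of Theorem 2

Whenever steps $0,\dots,T-1$ are regular, (4), Theorem 1(a), and Lemma 1 give
$$\Delta^T\ge\langle\mathbf w^\star,\mathbf p^T\rangle\ge-80R\Lambda\ge-\lambda.\tag{18}$$
By Theorem 1(c), step $T$ is then regular too. By induction all steps are regular.

Consequently $\hat{\mathbf x}=\mathbf p^K/K\in\mathcal C_{80R/K}\subseteq\mathcal C_{\epsilon/\Lambda}$. By convexity, $\hat{\mathbf x}\in X$ and $F(\hat{\mathbf x})-F^\star\le\Delta^K/K\le\epsilon$. The remaining primal bounds follow from (4) and Lemma 1.

Let $\mathbf w'=\frac1K\sum_{t<K}\mathbf w^t$. Since $M$ preserves sums, $\hat{\mathbf w}=\mathbf w'-M\mathbf w'\in S^\perp$. By (6) and (10),
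$$\|\mathbf w^t\|_1\le\frac{32\lambda}\rho+\frac{9R}{2\eta}\le\frac{5\lambda}R.$$
The matrix $M-J$ is a product of $K$ matrices with entries of modulus at most $1/(64n)$. Also $\|J\mathbf w'\|_1=\|\zeta^K\|/(\eta K)$. Therefore
$$\|M\mathbf w'\|_1\le\frac{\|\zeta^K\|}{\eta K}+\frac{5\lambda}R\,64^{-K}.$$
The function $D$ is convex and $R$-Lipschitz with respect to $\|\cdot\|_1$. Using (7), (8) with $u=0$, and (18), we obtain
$$K\big(D(\hat{\mathbf w})+F^\star\big)\le\frac\lambda2-\frac{\|\zeta^K\|^2}{2\eta}-\Delta^K+\frac{R\|\zeta^K\|}\eta+5K64^{-K}\lambda\le2\lambda.$$
The last step uses that the two terms containing $\zeta^K$ sum to at most $R^2/(2\eta)=\lambda/4$, and that $5K64^{-K}\le1/4$. Dividing by $K$ finishes the proof. □

### C. Proof of Theorem 3

Set
$$R_m=2^{-m}R,\qquad\epsilon_m=\frac{\Theta R_m^2}{64},\qquad\Lambda_m=\Lambda+\frac{8(1+\ln n)\epsilon_m}{R_m}.$$
Stage $m$ starts from a common point $c^m$ with $\|c^m-x^\star\|\le R_m$, where $c^0=0$. It applies Theorem 2, with $R_m,\epsilon_m,\Lambda_m$, to the sets $X_i\cap\mathcal B(c^m,R_m)$ and with the origin moved to $c^m$. The vector $\mathbf w^\star$ is still a multiplier.

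The output satisfies $\|\hat x_i-\hat x_j\|\le R_m/4$. Since $x^\star$ minimizes $f_i-\langle w_i^\star,\cdot\rangle$ over $X_i$, we also have
$$\sum_i\frac{\theta_i}2\|\hat x_i-x^\star\|^2\le F(\hat{\mathbf x})-F^\star-\langle\mathbf w^\star,\hat{\mathbf x}\rangle\le2\epsilon_m.$$
Thus some $\hat x_i$ is within $R_m/4$ of $x^\star$, and so all are within $R_{m+1}$. In $\tau$ more rounds the nodes flood the lexicographically smallest $\hat x_i$ and take it as $c^{m+1}$.

Stage $m$ takes $O(\tau\Lambda/\sqrt{\Theta\epsilon_m}+\tau\ln n)$ rounds. Stop after the first stage with $\epsilon_m\le\epsilon$. Then $\epsilon_m>\epsilon/4$, and summing over the stages gives the bound. □

### D. Proof of Theorem 4(a)

Let $d=m+2$, $a=R/\sqrt d$, and $\kappa=\Lambda/(4\sqrt d)$. Write $x_{(l)}$ for the $l$th coordinate, and put $f_i(x)=\frac\kappa n\max\{x_{(d)},0\}$. Define the sets as follows.

- For odd $i$, $X_i$ consists of the $x\in\mathcal B(0,R)$ with $x_{(1)}=a$ and $x_{(l)}=x_{(l+1)}$ for all even $l<d$.
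- For even $i$, $X_i$ consists of the $x\in\mathcal B(0,R)$ with $x_{(l)}=x_{(l+1)}$ for all odd $l<d$.

The only feasible point is $(a,\dots,a)$, and $F^\star=\kappa a=R\Lambda/(4d)$.

With sums over $1\le l<d$, put
$$\nu_{\rm o}=\kappa\Big(-e_1+\sum_{l\text{ even}}(e_l-e_{l+1})\Big),\qquad\nu_{\rm e}=\kappa\sum_{l\text{ odd}}(e_l-e_{l+1}).$$
These vectors have norm at most $\kappa\sqrt d$ and sum to $-\kappa e_d$. They are orthogonal to the affine hulls of the odd and even sets, respectively.

Divide $\nu_{\rm o}$ equally among the odd nodes and $\nu_{\rm e}$ equally among the even nodes. Let $w_i^\star$ be the share of node $i$ plus $\frac\kappa ne_d$. Then $\mathbf w^\star\in S^\perp$, and $x^\star$ maximizes $\langle w_i^\star,\cdot\rangle-f_i$ over $X_i$. So $\mathbf w^\star$ is a multiplier. Each group has at least $n/3$ nodes, so $\|w_i^\star\|\le4\kappa\sqrt d/n=\Lambda/n$. By (2), $L(\mathbf w^\star)\le\Lambda$.

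Let $E_l=\operatorname{span}(e_1,\dots,e_l)$, and suppose $0\le l<d$ has the parity of $i$. Projection onto $E_l$ maps $X_i$ into itself. For $v\in E_l$ it does not decrease the objective in (5). By uniqueness of the maximizer, (5) maps $E_l$ into $E_l$.

By induction, all vectors lie in $E_{j+1}$ as long as only $j\le m$ complete rounds have occurred. Their last coordinate is then zero, so $F(\mathbf x)=0$. □

### E. Proof of Theorem 4(b)

We use two classical facts.

- An entire function of exponential type at most $N$ that is bounded by $\mu$ on $\mathbb R$ is bounded by $\mu e^{N|\operatorname{Im}t|}$ at $t\in\mathbb C$ [19, Theorem 6.2.4].
- A real polynomial $p$ of degree at most $\ell$ satisfies $\max_{[0,1]}|p'|\le2\ell^2\max_{[0,1]}|p|$ (Markov's inequality).

*The instances.* For angles $\varphi=(\varphi_2,\dots,\varphi_n)$ and $\varphi_1=0$, let $u_i=(\sin\varphi_i,\cos\varphi_i)$ and $Q_i=u_iu_i^T$. Put
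$$x^\star=\pm Re_1,\qquad X_i=\{x:Q_i(x-x^\star)=0\},\qquad f_i(x)=\langle c,x\rangle/n,\qquad c=\kappa e_1.$$
Suppose $\sigma:=\max_i|\sin\varphi_i|>0$, with the maximum attained at $j$, and take $\kappa=W\sigma/3$. Then $x^\star$ is the only feasible point.

To obtain a multiplier, start from $w_i=c/n$ for all $i$. Add $-\kappa u_j/\sin\varphi_j$ at node $j$ and $\kappa\cot\varphi_j\,u_1$ at node $1$. The result has $\|\mathbf w^\star\|_1\le3\kappa/\sigma=W$.

*A trigonometric polynomial.* The operation (5) is
$$v\mapsto\gamma^{-1}(I-Q_i)(v-c/n)+Q_ix^\star.$$
Suppose the method uses $m$ complete rounds. Every vector it generates has the form $Px^\star+P'c$, where $P,P'$ are polynomials in the noncommuting matrices $Q_1,\dots,Q_n$. Their coefficients do not depend on the instance, and $P$ has no constant term. Because $Q_i^2=Q_i$, all operations of one node between two complete rounds raise the degree by at most one in total. The degrees are therefore at most $m+1$.

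Write the mean output as $Px^\star+P'c$, and define $q(\varphi)=1-e_1^TPe_1$. This is a real trigonometric polynomial whose frequency vectors have $\ell_1$-norm at most $N=2(m+1)$. At $\varphi=0$ we have $Q_ie_1=0$ for all $i$, so $q(0)=1$. Moreover,
$$F(\mathbf x)-F^\star=\mp\kappa R\,q(\varphi)+\kappa^2e_1^TP'e_1.$$
Let $\nu=\epsilon/(RW)\le1/20$. Accuracy for both signs implies $|q(\varphi)|\le3\nu/\sigma$. In particular,
$$|q(\varphi)|\le\tfrac12\quad\text{whenever }\max_i|\sin\varphi_i|\ge6\nu.\tag{19}$$

*Symmetrization.* Let $\mu=\max|q|\ge1$ be attained at $\varphi^\ast$. Changing the sign of $q$ if necessary, assume $q(\varphi^\ast)=\mu$. By (19), $|\sin\varphi_i^\ast|<6\nu\le0.3$ for all $i$. With $h=20\nu\le1$,
$$|\sin(\varphi_i^\ast+h)|\ge0.95\sin h-6\nu\ge6\nu.$$
Define the polynomial
$$g(\alpha)=\sum_{b\in\{0,1\}^{n-1}}\alpha^{|b|}(1-\alpha)^{n-1-|b|}\,q(\varphi^\ast+hb),$$
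where $|b|$ is the number of ones in $b$. Then $g(0)=\mu$ and $|g|\le\mu$ on $[0,1]$. By (19), $|q(\varphi^\ast+hb)|\le\mu/2$ for $b\ne0$. Hence
$$g\Big(\frac1{n-1}\Big)\le\frac{1+e^{-1}}2\,\mu\le0.7\mu.$$

*Reducing the degree.* For complex $|\alpha|\le2$ and any entire function $\phi$,
$$(1-\alpha)\phi(0)+\alpha\phi(h)=\frac1{2\pi}\int_0^{2\pi}\phi(5he^{\mathrm it})\Big(1+2\operatorname{Re}\Big[\alpha\sum_{l\ge1}5^{-l}e^{-\mathrm ilt}\Big]\Big)dt,$$
as one checks on monomials. The weight is nonnegative and has mean one.

Apply this identity in each of the $n-1$ variables. It shows that $g(\alpha)$ is an average of values $q(\varphi'+\mathrm i\varphi'')$ with real $\varphi',\varphi''$ and $\max_i|\varphi''_i|\le5h$. The first classical fact, applied to $t\mapsto q(\varphi'+t\varphi'')$ at $t=\mathrm i$, gives
$$|g(\alpha)|\le\mu e^{5Nh}\qquad\text{for }|\alpha|\le2.$$

Let $p$ be the Taylor polynomial of $g$ at $0$ of degree $\ell=\lceil8Nh\rceil+5$. By Cauchy's estimates, $|g-p|\le\mu e^{5Nh}2^{-\ell}\le\mu/32$ on $[0,1]$. Thus
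$$p(0)=\mu,\qquad p\Big(\frac1{n-1}\Big)\le\frac{3\mu}4,\qquad\max_{[0,1]}|p|\le\frac{33\mu}{32}.$$
The mean value theorem and Markov's inequality give $(n-1)/4\le33\ell^2/16$, so $\ell\ge\sqrt{n-1}/3$. Since $\ell\le320(m+1)\nu+6$, we conclude that
$$m+1\ge\frac{\sqrt{n-1}-18}{960\,\nu}.$$
The method takes at least $mB$ rounds, which proves the claim. □

### F. Proof of Theorem 5

Let $K=\lceil160R/\delta\rceil$. *Trial* $j\ge0$ runs the $K$ steps of EFDM with $\lambda_j=2^jK\epsilon$ and the following test.

In line 2 the nodes also average the scalars $\cosh(\|s_i^t\|/\rho)$. Each node thereby estimates $\Psi^t/\lambda_j$ within a factor $1\pm\frac1{64}$. It raises an alarm if its estimate exceeds $16$ or if $\|z_i^t\|>8R$. Alarms are flooded for $\tau$ rounds, and any alarm aborts the trial before line 3. A trial takes at most $2\tau K$ rounds.

A step without an alarm is regular, and step $0$ has no alarm. An alarm at step $T$ implies $\Psi^T\ge7\lambda_j$ or $\|\mathbf z^T\|_\infty>8R$. By Theorem 1, there are two cases.

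- A completed trial has $\mathbf p^K\in\mathcal C_{80R}$ and $\Delta^K\le\lambda_j$.
- A trial aborted at step $T<K$ has $\mathbf p^T\in\mathcal C_{80R}$ and $\Delta^T\le-2\lambda_j$.

In the second case, the point $(\mathbf p^T+(K-T)\mathbf x^\star)/K$ lies in $X\cap\mathcal C_\delta$ and has value at most $F^\star-2^{j+1}\epsilon$. So trial $j$ can abort only if $j\le j_0:=\log_2(2+\omega/\epsilon)$.

If trial $0$ completes, return its output. Otherwise, try $j=1,2,4,\dots$ until a trial completes. Then bisect, keeping an aborted lower index and a completed upper index, until they equal $j$ and $j+1$.

Return the average of all $T+K$ iterates of these two trials. It lies in $X\cap\mathcal C_{160R/(T+K)}\subseteq X\cap\mathcal C_\delta$. Its value is at most $F^\star$, because $-2\lambda_j+\lambda_{j+1}=0$.

If the first completed index is $0$ or $1$, there are at most two trials. If it is $2^m$ with $m\ge1$, then $2^{m-1}\le j_0$, and there are $2m+1\le3+2\log_2j_0$ trials. The last assertion of the theorem follows from (4) and Lemma 1. □

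### G. Proof of Proposition 1

We combine the cut argument of [17] with a Nash-type estimate as in [18]. Since $0\preceq A^k\preceq I$, one round decreases $\|x\|^2$, for $x\in\mathbb R^n$, by at least
$$x^T(I-A^k)x\ge\underline h\sum_{\{i,j\}\in\mathcal E^k}(x_i-x_j)^2.$$

Consider a block of $B$ rounds with connected union, traversed in either time order. Label the nodes so that $x_1\ge\dots\ge x_n$ at its start. For each $m<n$, select a link that crosses the cut $\{1,\dots,m\}$ in the first round in which such a link exists. At the start of that round, the values on the two sides of the cut are still at least $x_m$ and at most $x_{m+1}$, respectively.

If several $m$ select the same link in the same round, the difference across that link is at least the sum of their gaps $x_m-x_{m+1}$. The block therefore decreases $\|x\|^2$ by at least
$$\underline h\sum_{m<n}(x_m-x_{m+1})^2\ge\frac{\underline h}n(x_1-x_n)^2.$$

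Now let $x$ be a probability vector minus the uniform one, and put $V=\|x\|^2$. Since $\sum_ix_i=0$ and $\sum_i|x_i|\le2$,
$$V=\sum_ix_i\Big(x_i-\frac{x_1+x_n}2\Big)\le x_1-x_n.$$
Each block thus decreases $V$ by at least $\underline hV^2/n$. Unless $V$ vanishes, it increases $1/V$ by at least $\underline h/n$. After $\ell=\lceil64n^2/\underline h\rceil$ blocks, $V\le1/(64n)$.

A window of $(2\ell+1)B$ rounds has a product $M=M_2M_1$ in which each factor contains $\ell$ full blocks. Hence
$$|[M-J]_{ij}|=\big|\langle(M_2^T-J)e_i,\ (M_1-J)e_j\rangle\big|\le\frac1{64n}.\qquad□$$

## References

[1] X. Wu, K. C. Sou, and J. Lu, "A regularized Fenchel dual gradient method for nonsmooth optimization over time-varying networks," manuscript.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

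[3] N. S. Aybat and E. Y. Hamedani, "A primal-dual method for conic constrained distributed optimization problems," in *Proc. NeurIPS*, 2016.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Proc. NeurIPS*, 2018.

[5] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Mathematical Programming*, vol. 180, 2020.

[6] D. Kovalev, E. Shulgin, P. Richtárik, A. Rogozin, and A. Gasnikov, "ADOM: Accelerated decentralized optimization method for time-varying networks," in *Proc. ICML*, 2021.

[7] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

[8] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479, 2026.

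[9] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675, 2026.

[10] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming*, vol. 60, 1993.

[11] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, 2004.

[12] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal-dual algorithm," *Mathematical Programming*, vol. 159, 2016.

[13] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[14] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," arXiv:2409.06530, 2024.

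[15] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[16] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.

[17] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[18] P. Diaconis and L. Saloff-Coste, "Nash inequalities for finite Markov chains," *Journal of Theoretical Probability*, vol. 9, 1996.

[19] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[20] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
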